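# A Short Proof of Minimax Optimality for Prediction under Deployment Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Xu and Zhou (2026) show that least squares over the affordable collections of paid external predictions is minimax optimal in a Hölder model, up to a factor equal to the number of distinct query costs. We give a short, self-contained proof that also removes this factor. The key fact is that any family of $N$ sets supports a sub-Gaussian random vector whose expected squared length is at least $\log N$. One application of Jensen's inequality then gives both terms of the lower bound, with no packing, no reduction to testing and no analysis of the costs. The same inequality gives the other two guarantees for this estimator, with a factor $\log n$ removed from the fitting error.

*Keywords:* Bayes risk; Change of measure; Minimax rate; Model selection; Structured sparsity

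## 1 Introduction

When predictions from pretrained models must be paid for, a budget limits which of them can enter a regression. Xu, Xu and Zhou (2026), henceforth XXZ, study the estimator ACES-T, which minimizes the empirical risk over all collections of models that fit the budget. We take their Theorem 2, on its rate and minimax optimality, as their main theorem. The rate is the sum of the classical Hölder rate and a selection term of order $\sigma^2(\log N_B)/n$, where $N_B$ is the number of affordable collections.

The difficult point is to show that the selection term is unavoidable. With unequal costs, the affordable collections have different sizes and may overlap heavily, so counting them does not directly give well-separated hypotheses. The standard route is to group the models by cost, build a Varshamov–Gilbert packing within one group and apply Fano's inequality. A further testing argument handles the Hölder term. Keeping one of the $L_{\rm cost}$ groups loses a factor $L_{\rm cost}$, and this factor appears in the theorem of XXZ. When all $K$ costs differ, the selection term in their lower bound is at most of order $\sigma^2/n$, because $N_B\le 2^K$.

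We avoid separation altogether. We draw a collection uniformly, reveal it one model at a time, and give each included model a coefficient that grows with how unlikely its inclusion was. The resulting vector is sub-Gaussian, and the chain rule for entropy shows that its expected squared length is at least $\log N_B$. After rescaling to the noise level, no estimator can remove more than half of the expected squared length of such a vector. The same statement, applied to independent signs, gives the Hölder term.

For the upper bound we use the classical least squares argument and prove the matrix bound it needs by a scalar differential inequality. The whole proof is in Supplementary Sections A and B. It uses no lemma of XXZ and cites no concentration or minimax theorem. Section C, which the main proof does not need, treats their Theorems 1 and 3.

The supplement of XXZ was not available to us. We therefore work from the statements in their main text, and our comparison of proofs is with the standard route above. Remark 1 explains how this affects the hypotheses.

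### 1.1 Related work

**Lower bounds under sparsity.** Packing arguments give the sharp rate when all supports of a given size are allowed (Raskutti et al., 2011). Abramovich and Grinshtein (2013) extend them to structural constraints. Wang et al. (2023) treat unions of subspaces in principal component analysis under a condition that limits overlap. Duchi and Wainwright (2013) replace packings by counts of neighborhoods. Our argument needs neither an overlap condition nor such counts. The bump functions for the Hölder term are standard (Tsybakov, 2009).

**Information inequalities.** Our change of measure is the Donsker–Varadhan inequality. Information-theoretic bounds on Bayes risks are developed by Zhang (2006) and Chen et al. (2016), and Lemma A.1 is essentially a vector form of Proposition 1 of Russo and Zou (2020). Our contribution is the prior to which it is applied.

**Counting by random weights.** The prior was suggested by Barvinok and Samorodnitsky (2007), who build on Talagrand (1994). They bound the log-cardinality of a set family by its expected maximum weight under logistic weights, splitting the family one coordinate at a time. Their result concerns an expected maximum rather than the risk of an arbitrary estimator. We have not found Proposition 1 in the literature.

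**Empirical risk minimization.** The upper bound follows the usual analysis of least squares (Rigollet and Hütter, 2023; Cohen et al., 2013), with Gaussian linearization as in Hsu et al. (2012). Lemma A.2 is a case of the matrix Chernoff bound (Ahlswede and Winter, 2002; Tropp, 2012), and its proof uses their trace exponential. Section C combines PAC-Bayesian chaining (Audibert and Bousquet, 2007), localized priors (Catoni, 2007) and the shrinking argument of Blum and Kalai (1999). Its lower bound is a standard Fano argument for the construction of XXZ. Saad and Blanchard (2021) prove a related slow rate.

## 2 Problem formulation

We observe $n$ independent copies $(\mathbf x_i,y_i)$ of $(\mathbf X,Y)$. A known map $\mathbf b_q$ gives $q\ge1$ free features of the input. The external outputs $\mathbf F=(F_1,\dots,F_K)^\top$ are fixed functions of the input with costs $c_k>0$, and all of them are recorded in the training sample. For a budget $B\ge0$, put
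$$\mathcal A_B=\Big\{A\subseteq[K]:\sum_{k\in A}c_k\le B\Big\},\qquad N_B=|\mathcal A_B|,\qquad K_B=\max_{A\in\mathcal A_B}|A|.$$
Every subset of an affordable collection is affordable, so $2^{K_B}\le N_B$.

The class $\mathcal H_A$ consists of the linear combinations of $(\mathbf b_q,\mathbf F_A)$ with coefficients in a compact convex set $\Theta_A$. Let $\mathcal H_{\rm task}=\bigcup_{A\in\mathcal A_B}\mathcal H_A$. For a loss $\ell$, write $R(h)=\mathbb E\,\ell\{Y,h(\mathbf X)\}$, and let $\widehat R_n(h)$ be its empirical version. ACES-T is a minimizer $\widehat g_{\rm task}$ of $\widehat R_n$ over $\mathcal H_{\rm task}$.

We write $\|\cdot\|_r$ for the $L_r(P_{\mathbf X})$ norm, $\|\cdot\|_n$ for the empirical $L_2$ norm and $|\cdot|$ for the Euclidean norm.

## 3 Method

Call a random vector $\theta$ *1-sub-Gaussian* if $\mathbb E e^{u^\top\theta}\le e^{|u|^2/2}$ for all $u$. A vector of independent uniform signs is an example. Given any family $\mathcal A$ of $N\ge1$ subsets of $[K]$, we construct another in three steps.

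**Step 1: Draw a collection.** Choose $A$ uniformly from $\mathcal A$, and let $\omega_k=\mathbf 1\{k\in A\}$.

**Step 2: Reveal it in order.** Let $w_k=\mathbb P(\omega_k=1\mid\omega_1,\dots,\omega_{k-1})$.

**Step 3: Assign the coefficients.** With independent uniform signs $\xi_k$, independent of $A$, set
$$\theta_k=\xi_k\sqrt{\log(e/w_k)}\quad(k\in A),\qquad\qquad\theta_k=0\quad(k\notin A).$$

**Proposition 1** (A sub-Gaussian prior on any family). *The vector $\theta$ is 1-sub-Gaussian, its support belongs to $\mathcal A$, and*
$$\max_k\theta_k^2\le\log(eN),\qquad \mathbb E|\theta|^2\ge\log N.$$

The sizes of the coefficients adapt to the family. If every collection is affordable, then $w_k=1/2$ and the prior has many coefficients of constant size. If each model is affordable but no pair is, it typically has one coefficient, of order $\sqrt{\log K}$.

## 4 Theoretical analysis

### 4.1 Hölder model and feature conditions

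Let $s,L_r>0$ and $m=\lceil s\rceil-1$. The ball $\Sigma(s,L_r)$ contains the functions on $[0,1]^p$ whose derivatives of order at most $m$ are bounded by $L_r$, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant $L_r$. Given a map $\Psi$ from inputs to $[0,1]^p$ and $\bar\beta>0$, define
$$\mathcal M_B=\big\{r\circ\Psi+\beta^\top\mathbf F:\ r\in\Sigma(s,L_r),\ \operatorname{supp}(\beta)\in\mathcal A_B,\ \max_k|\beta_k|\le\bar\beta\big\}.$$

The loss is squared error, and $Y=h_0(\mathbf X)+\varepsilon$ with $h_0\in\mathcal M_B$. The noise satisfies $\mathbb E(e^{t\varepsilon}\mid\mathbf X)\le e^{t^2\sigma^2/2}$ for all $t$. With $R_0=R(h_0)$, every predictor has $R(g)-R_0=\|g-h_0\|_2^2$. Put $q_*=(nL_r^2/\sigma^2)^{p/(2s+p)}$, take $q=\lceil q_*\rceil$, and define
$$\psi_n^\star=L_r^{2p/(2s+p)}\sigma^{4s/(2s+p)}n^{-2s/(2s+p)}+\frac{\sigma^2(K_B+\log N_B)}n=\frac{\sigma^2(q_*+K_B+\log N_B)}{n}.$$

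**Assumption 1** (Features). There are constants $C_{\rm app},C_{\rm env},\nu_{\rm env}\ge0$ and $\kappa_Z\ge1$ such that:

(a) some $h^*\in\mathcal H_{\rm task}$ satisfies $\|h^*-h_0\|_2\le C_{\rm app}L_rq^{-s/p}$;

(b) $\|f\|_\infty^2\le\kappa_Z(q+2K_B)\|f\|_2^2<\infty$ on the span of $(\mathbf b_q,\mathbf F_{A\cup A'})$, for all $A,A'\in\mathcal A_B$;

(c) $\|h-h_0\|_2^2\le C_{\rm env}(nN_B)^{\nu_{\rm env}}$ for all $h\in\mathcal H_{\rm task}$.

**Remark 1.** This is our formalization of Assumption C.1 of XXZ. Parts (a) and (b) are the conditions their main text describes in words. Part (c) is our reading of their envelope constants $C_{\rm env}$ and $\nu_{\rm env}$. The exact normalization is immaterial, because the bound (B.1) below holds for any approximant, any norm comparison constant and any envelope. The lower bound does not use Assumption 1. The other usual definitions of the Hölder ball change only a constant depending on $(s,p)$.

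### 4.2 Rate and minimax optimality

In the *Gaussian case*, $\varepsilon\mid\mathbf X\sim N(0,\sigma^2)$, $\Psi(\mathbf X)$ is uniform on $[0,1]^p$, and $\mathbb E\,\mathbf F\mathbf F^\top=\mathbf I_K$. Only $h_0$ varies, and Assumption 1 holds with the same constants throughout $\mathcal M_B$.

**Theorem 1** (Minimax rate for arbitrary costs). *Let $n\ge2$ and $(q+K_B)\log(nN_B)\le c_0n$, where $c_0=\{16\kappa_Z(\nu_{\rm env}+3)\}^{-1}$.*

*(i) Under Assumption 1,*
$$\mathbb E\{R(\widehat g_{\rm task})-R_0\}\le(34C_{\rm app}^2+128)\,(\psi_n^\star+\sigma^2/n)+C_{\rm env}/n^2.$$

*(ii) In the Gaussian case, there are $c=c(s,p)>0$, $C=C(C_{\rm app})$ and $n_0=n_0(s,p,L_r,\sigma,\bar\beta,K,C_{\rm env})$ such that, for $n\ge n_0$,*
$$c\,\psi_n^\star\le\inf_{\widehat g}\sup_{h_0\in\mathcal M_B}\mathbb E_{h_0}\{R(\widehat g)-R_0\}\le\sup_{h_0\in\mathcal M_B}\mathbb E_{h_0}\{R(\widehat g_{\rm task})-R_0\}\le C\psi_n^\star.$$
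*The infimum ranges over all estimators, whether or not they respect the budget.*

This is Theorem 2 of XXZ with $c$ in place of $c/L_{\rm cost}$. ACES-T is thus rate optimal however many distinct costs there are.

### 4.3 The other guarantees for ACES-T

We now drop the Hölder model and write $\zeta_n=\{q+K_B+\log(N_B/\delta)\}/n$ for $\delta\in(0,1)$. The next two results are Theorems 1 and 3 of XXZ, with a fitting error of order $\zeta_n$. The bound that XXZ display for this error has $(q+K_B)\log n$ in place of $q+K_B$.

**Assumption 2** (Loss). Functions in $\mathcal H_{\rm task}$ take values in $\mathcal T=[-\bar t,\bar t]$, each $\ell(y,\cdot)$ is continuous on $\mathcal T$, and $\ell(Y,0)$ has finite mean. Given $\mathbf X$, for $t,t'\in\mathcal T$, the difference $\ell(Y,t)-\ell(Y,t')$ has mean at most $L_\ell|t-t'|$ in absolute value. It is sub-Gaussian about that mean with variance proxy $\sigma_\ell^2(t-t')^2$.

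Let $\mathcal H_{\rm zero}=\mathcal H_\varnothing$, and let $\mathcal H_{\rm single}$ be the union of the affordable $\mathcal H_A$ with $|A|\le1$. For $j\in\{\text{zero},\text{single},\text{task}\}$, let $\widehat g_j$ minimize $\widehat R_n$ over $\mathcal H_j$.

**Proposition 2** (Prediction risk). *Let Assumption 2 hold. Suppose that $h_0$ is $\mathcal T$-valued and that $c_\ell\|h-h_0\|_2^2\le R(h)-R(h_0)\le C_\ell\|h-h_0\|_2^2$ on $\mathcal H_{\rm task}$, with $c_\ell>0$. Put $e_j=\inf_{h\in\mathcal H_j}\|h-h_0\|_2$. With probability at least $1-\delta$, for all three $j$,*
$$c_\ell e_j^2\le R(\widehat g_j)-R(h_0)\le3C_\ell e_j^2+C\zeta_n,$$
*where $C=C(\bar t,L_\ell,\sigma_\ell,c_\ell)$. Hence $R(\widehat g_j)-R(\widehat g_{\rm task})\ge c_\ell e_j^2-3C_\ell e_{\rm task}^2-C\zeta_n$.*

Next take squared loss and $Y=h_0(\mathbf X)+\varepsilon$, with noise as in Section 4.1. Let $m_A$ be the projection of $h_0$ onto $\mathcal H_A$, and let $A^\dagger$ attain $V_{\rm task}=\min_{A\in\mathcal A_B}R(m_A)$. Suppose that $\|f\|_4\le\kappa_4\|f\|_2$ on the span of $(\mathbf b_q,\mathbf F)$ and for each $f=h_0-m_A$ with $A\in\mathcal A_B$. With maxima over $\mathcal A_B$, put
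$$\upsilon_A=\|m_A-m_{A^\dagger}\|_2,\qquad\rho_B=\max_A\upsilon_A,\qquad\sigma_{\rm sel}^2=\sigma^2+\kappa_4^4\max_A\|h_0-m_A\|_2^2.$$
Let $\kappa_B\geq0$ be the least constant with $\upsilon_A^2\le\kappa_B\{R(m_A)-V_{\rm task}\}$ for every suboptimal $A\in\mathcal A_B$.

In the *independent-sign setting*, the outputs are independent uniform signs of unit cost, the only feature is the constant, and $B=k$ for an integer $1\le k\le K/32$. All coefficients range over $[-2\tau,2\tau]$. Let $\mathcal P$ be a family of $N\ge2$ sets of size $k$ whose pairwise symmetric differences have size at least $k/2$. Under hypothesis $A\in\mathcal P$, the noise is independent $N(0,\sigma^2)$ and $h_0=\beta^\top\mathbf F$, where
$$\beta=\tau\mathbf 1_{[K]}+a_{\rm sig}\mathbf 1_A,\qquad a_{\rm sig}=\sigma\{\log N/(4nk)\}^{1/2}\le\tau.$$

**Proposition 3** (Regret under a binding budget). *The following hold with universal constants.*

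*(i) Suppose that $h_0$ and all functions in $\mathcal H_{\rm task}$ are $\mathcal T$-valued and that $\sigma\le\bar t$. Put $x=\log(4N_B/\delta)/n$. With probability at least $1-\delta$,*
$$R(\widehat g_{\rm task})-V_{\rm task}\le C\big[\min\{\rho_B\sigma_{\rm sel}\sqrt x,\ \kappa_B\sigma_{\rm sel}^2x\}+\bar t^{\,2}\zeta_n\big].$$

*(ii) In the independent-sign setting, let $\widehat g$ be any trained procedure that queries sequentially and whose average cost is almost surely at most $B$. Then*
$$\max_{A\in\mathcal P}\mathbb E_A\{R(\widehat g)-V_{\rm task}\}\ge c\rho_B\sigma\sqrt{\log N/n}.$$
*Every maximal family $\mathcal P$ has $\log N\ge\frac14\log N_B$.*

## 5 Discussion

Proposition 1 uses nothing about the family except its size. With orthonormal outputs and Gaussian noise, the lower bound $\sigma^2\log|\mathcal A|/(4n)$ therefore holds for every family $\mathcal A$ of allowed supports, provided $2n\bar\beta^2\ge\sigma^2\log(e|\mathcal A|)$. This covers several simultaneous budgets and nonadditive prices. Orthonormality cannot simply be dropped, since duplicating an output raises $N_B$ without adding information. We have not treated the input-dependent method ACES-I of XXZ.

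---

# Supplementary Material

## A Auxiliary results

For probability measures $Q\ll Q_0$ and a $Q$-integrable function $\Phi$, Jensen's inequality applied to $\mathbb E_Q\log\{e^\Phi/(dQ/dQ_0)\}$ gives
$$\mathbb E_Q\Phi\le{\rm KL}(Q\,\|\,Q_0)+\log\mathbb E_{Q_0}e^{\Phi}.\tag{A.1}$$

**Lemma A.1** (Bayes risk of a sub-Gaussian prior). *Let $\varphi_1,\dots,\varphi_d$ be orthonormal in $L_2(P_{\mathbf X})$, let $\theta\in\mathbb R^d$ be 1-sub-Gaussian, and put $a=\sigma/\sqrt{2n}$. Given $\theta$, draw the sample with regression function $h_\theta=a\sum_k\theta_k\varphi_k$ and $N(0,\sigma^2)$ noise. Then every estimator satisfies*
$$\mathbb E\|\widehat g-h_\theta\|_2^2\ge\frac{\sigma^2}{4n}\,\mathbb E|\theta|^2.$$

*Proof.* We may assume that the left side is finite. Put $\widehat\theta_k=\langle\widehat g,\varphi_k\rangle/a$. By Bessel's inequality, $\|\widehat g-h_\theta\|_2^2\ge a^2|\widehat\theta-\theta|^2$.

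Let $Q$ be the joint law of $\theta$ and the sample. Under $Q_0$, let $\theta$ have the same law, and draw the sample independently with regression function zero. Then
$${\rm KL}(Q\,\|\,Q_0)=\frac{n\,\mathbb E\|h_\theta\|_2^2}{2\sigma^2}=\frac14\,\mathbb E|\theta|^2.$$
Take
$$\Phi=\widehat\theta^\top\theta-\tfrac12|\widehat\theta|^2=\tfrac12|\theta|^2-\tfrac12|\widehat\theta-\theta|^2.$$
Under $Q_0$ the vectors $\theta$ and $\widehat\theta$ are independent, so $\mathbb E_{Q_0}e^\Phi\le1$. Now (A.1) gives $\mathbb E|\widehat\theta-\theta|^2\ge\frac12\mathbb E|\theta|^2$. ∎

**Lemma A.2** (Empirical norm). *Let $S\subseteq L_2(P_{\mathbf X})$ be a subspace of dimension at most $d$ on which $\|f\|_\infty^2\le M\|f\|_2^2$, where $M\ge1$. With probability at least $1-de^{-n/(8M)}$, every $f\in S$ satisfies $\|f\|_2^2\le2\|f\|_n^2$.*

*Proof.* For a symmetric matrix $H$ and a vector with $|z|\le1$, put $H_t=H-tzz^\top$ and $g(t)=z^\top e^{H_t}z$. Hölder's inequality in an eigenbasis of $H_t$ gives $z^\top e^{uH_t}z\le g(t)^u$ for $u\in[0,1]$. Differentiating the matrix exponential,
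$$-g'(t)=\int_0^1(z^\top e^{uH_t}z)(z^\top e^{(1-u)H_t}z)\,du\le g(t).$$
Thus $g(t)\ge e^{-t}g(0)$ for $t\ge0$. Since $\frac{d}{dt}\operatorname{tr}e^{H_t}=-g(t)$ and $1-1/e\ge5/8$, integration over $[0,1]$ gives
$$\operatorname{tr}e^{H-zz^\top}\le\operatorname{tr}e^H-\tfrac58\,z^\top e^Hz.$$

Let $z_i$ be the vector of values of an orthonormal basis of $S$ at $\mathbf x_i$, divided by $\sqrt M$. Then $|z_i|\le1$ almost surely and $\mathbb Ez_iz_i^\top=\mathbf I/M$. Adding the terms of $G=\sum_iz_iz_i^\top$ one at a time, we get
$$\mathbb E\operatorname{tr}e^{-G}\le d\{1-5/(8M)\}^n\le de^{-5n/(8M)}.$$
If the conclusion fails, then $G$ has an eigenvalue below $n/(2M)$, so $\operatorname{tr}e^{-G}>e^{-n/(2M)}$. Markov's inequality finishes the proof. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 1

The support of $\theta$ is $A$. For $k\in A$, the probability $w_k$ is a ratio of two integers between $1$ and $N$, so $\theta_k^2\le\log(eN)$.

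The inequality $w\ge(1-w)\log\frac1{1-w}$ and the chain rule for entropy give
$$\mathbb E|\theta|^2=\sum_k\mathbb E\Big(w_k\log\frac e{w_k}\Big)\ge\sum_k\mathbb E\Big\{w_k\log\frac1{w_k}+(1-w_k)\log\frac1{1-w_k}\Big\}=\log N.$$

Finally, condition on $(\omega_i,\xi_i)_{i<k}$. If $w_k=0$, then $\theta_k=0$. Otherwise write $w_k=e^{-x}$. Then $\theta_k$ is symmetric, and for $j\ge1$ its moment of order $2j$ is $e^{-x}(1+x)^j$. This is at most $j!$, because $\binom ji\le j!/i!$. Since $\binom{2j}j\ge2^j$,
$$\mathbb E\{e^{u\theta_k}\mid(\omega_i,\xi_i)_{i<k}\}\le\sum_{j\ge0}\frac{j!\,u^{2j}}{(2j)!}\le\sum_{j\ge0}\frac{u^{2j}}{2^jj!}=e^{u^2/2}.$$
Applying this for $k=K,\dots,1$ shows that $\theta$ is 1-sub-Gaussian. ∎

### B.2 Proof of Theorem 1(i)

Let $h^*\in\mathcal H_{A^*}$ be as in Assumption 1(a), and put $d=q+2K_B$ and $M=\kappa_Zd$. For $A\in\mathcal A_B$, let $S_A$ be the span of $(\mathbf b_q,\mathbf F_{A\cup A^*})$. Let $\Pi_A$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of sample values of functions in $S_A$. Put $W=\max_A|\Pi_A\boldsymbol\varepsilon|^2$, where $\boldsymbol\varepsilon$ is the noise vector.

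The function $f=\widehat g_{\rm task}-h^*$ lies in some $S_A$. Expanding $\widehat R_n(\widehat g_{\rm task})\le\widehat R_n(h^*)$ gives
$$\|f\|_n^2\le\frac2n\sum_if(\mathbf x_i)\{y_i-h^*(\mathbf x_i)\}\le2\|f\|_n\big(\|h^*-h_0\|_n+\sqrt{W/n}\big).$$
When the conclusion of Lemma A.2 holds for every $S_A$, it follows that
$$\|\widehat g_{\rm task}-h_0\|_2^2\le2\|h^*-h_0\|_2^2+4\|f\|_n^2\le2\|h^*-h_0\|_2^2+32\|h^*-h_0\|_n^2+32W/n.$$

To bound $W$, condition on the inputs and let $\gamma\sim N(0,\mathbf I_n)$ be independent of the sample. Then
$$\mathbb Ee^{|\Pi_A\boldsymbol\varepsilon|^2/(4\sigma^2)}=\mathbb Ee^{\boldsymbol\varepsilon^\top\Pi_A\gamma/(\sqrt2\sigma)}\le\mathbb Ee^{|\Pi_A\gamma|^2/4}\le2^{d/2}.$$
Summing over $A$ and using Jensen's inequality gives $\mathbb EW\le4\sigma^2(q+K_B+\log N_B)$. With a union bound in Lemma A.2, we obtain
$$\mathbb E\|\widehat g_{\rm task}-h_0\|_2^2\le34\|h^*-h_0\|_2^2+\frac{128\sigma^2(q+K_B+\log N_B)}n+N_Bde^{-n/(8M)}\sup_{h\in\mathcal H_{\rm task}}\|h-h_0\|_2^2.\tag{B.1}$$

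The condition on $n$ gives $d\le n$ and $n/(8M)\ge(\nu_{\rm env}+3)\log(nN_B)$. The last term is therefore at most $C_{\rm env}/n^2$. For the first two terms, use $L_r^2q^{-2s/p}\le\sigma^2q_*/n$ and $q\le q_*+1$. ∎

### B.3 Proof of Theorem 1(ii)

The minimax risk is at least the Bayes risk of any prior on $\mathcal M_B$. We apply Lemma A.1 twice, with $a=\sigma/\sqrt{2n}$.

*Selection term.* Take $\varphi_k=F_k$, and take $\theta$ from Proposition 1 with $\mathcal A=\mathcal A_B$. If $n\ge(K+1)\sigma^2/\bar\beta^2$, then $\max_k|a\theta_k|\le\bar\beta$, so $h_\theta\in\mathcal M_B$. Since $2^{K_B}\le N_B$, the minimax risk is at least
$$\frac{\sigma^2\log N_B}{4n}\ge\frac{\sigma^2(K_B+\log N_B)}{12n}.$$

*Hölder term.* Fix a smooth function $\phi$ with compact support in $(0,1)^p$ and $\int\phi^2=1$. For an integer $J\ge1$, define
$$\phi_j(u)=J^{p/2}\phi(Ju-j),\qquad j\in\{0,\dots,J-1\}^p.$$
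These functions have disjoint supports, and the $\varphi_j=\phi_j\circ\Psi$ are orthonormal. Let $\theta$ consist of $J^p$ independent uniform signs.

The derivatives of $r=a\sum_j\theta_j\phi_j$ of order $i\le m+1$ are $O(aJ^{p/2+i})$. Those of order $m$ therefore vary between $u$ and $u'$ by $O(aJ^{p/2+m}\min\{1,J|u-u'|\})$. As $\min\{1,x\}\le x^{s-m}$, we have $r\in\Sigma(s,C_\phi aJ^{s+p/2})$ for some $C_\phi=C_\phi(s,p)\ge1$.

For $n\ge C_\phi^2\sigma^2/L_r^2$, choose
$$J=\big\lfloor\{nL_r^2/(C_\phi^2\sigma^2)\}^{1/(2s+p)}\big\rfloor\ge1.$$
Then $h_\theta\in\mathcal M_B$, and the minimax risk is at least $\sigma^2J^p/(4n)\ge2^{-p-2}C_\phi^{-2}\sigma^2q_*/n$.

Averaging the two bounds gives $c(s,p)\psi_n^\star$ for
$$n\ge n_0=\max\{(K+1)\sigma^2/\bar\beta^2,\ C_\phi^2\sigma^2/L_r^2,\ C_{\rm env}/\sigma^2\}.$$
For such $n$ we have $q_*\ge1$ and $C_{\rm env}/n^2\le\sigma^2/n\le\psi_n^\star$, so part (i) gives the upper bound. ∎

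## C Proofs for Section 4.3

Let Assumption 2 hold, fix $v>0$ with $v\ge L_\ell+\sigma_\ell$, and put $Z=R-\widehat R_n$. For $\mathcal T$-valued $h,h'$, let $f=h-h'$, and let $\Delta$ be the conditional mean of their loss difference given $\mathbf X$.

The conditional moment generating function of this difference at $t$ is at most $e^y$, where $y=t\Delta+t^2\sigma_\ell^2f^2/2$. If $|t|v\|f\|_\infty\le1$, then $|y|\le|t|(|\Delta|+\sigma_\ell|f|)\le1$. Using $e^y\le1+y+y^2$ and independence, we get for such $t$
$$\log\mathbb Ee^{tn\{Z(h)-Z(h')\}}\le3nt^2(\|\Delta\|_2^2+\sigma_\ell^2\|f\|_2^2)\le3nt^2v^2\|f\|_2^2.\tag{C.1}$$

**Lemma C.1** (Uniform deviation). *Fix $\mathcal T$-valued functions $g_A$ and $0<\lambda\le1/(4v\bar t)$. There is a universal $C$ such that, with probability at least $1-\delta$, for all $A\in\mathcal A_B$ and $h\in\mathcal H_A$,*
$$|Z(h)-Z(g_A)|\le100\lambda v^2\|h-g_A\|_2^2+C\zeta_n/\lambda.$$

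*Proof.* Index $\mathcal H_A$ by $\Theta_A$, whose affine dimension is $d\le q+K_B$. Put $D(h)=n\lambda^2v^2\|h-g_A\|_2^2$. Let $\mu$ be the probability measure on $\Theta_A$ with density proportional to $e^{-D}$ with respect to $d$-dimensional volume. For $j\ge0$, define
$$\Phi_j(u,u')=2^j\lambda n|Z(u)-Z(u')|-3\cdot4^jn\lambda^2v^2\|u-u'\|_2^2$$
if $2^j\|u-u'\|_\infty\le4\bar t$, and $\Phi_j=-\infty$ otherwise. By (C.1), $\mathbb Ee^{\Phi_j(u,u')}\le2$.

Let $\mu_0=\mu\otimes\delta_{g_A}$ and $\mu_j=\mu\otimes\mu$ for $j\ge1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\int e^{\Phi_j}d\mu_j\le2^{j+2}N_B/\delta$ for all $j$ and $A$. Fix such a sample and any $h\in\mathcal H_A$.

Draw $U_0,U_1,\dots$ independently from $\mu$, and set $h_{-1}=g_A$ and $h_j=(1-2^{-j})h+2^{-j}U_j$. A change of variables and the convexity of $D$ give
$$0\le{\rm KL}\{{\rm law}(h_j)\,\|\,\mu\}=jd\log2+\mathbb ED(h_j)-\mathbb ED(U_0)\le jd+(1-2^{-j})\{D(h)-\mathbb ED(U_0)\}.$$
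This divergence is thus at most $jd+D(h)$, and the case $j=1$ gives $\mathbb ED(U_0)\le D(h)+2d$.

The function $2^j(h_j-h_{j-1})$ equals $U_0-g_A$ for $j=0$ and $h+U_j-2U_{j-1}$ otherwise. It is bounded by $4\bar t$. Its mean squared $L_2$ norm, multiplied by $n\lambda^2v^2$, is at most $4D(h)+12\mathbb ED(U_0)\le16D(h)+24d$. Applying (A.1) to the independent pair $(h_j,h_{j-1})$ and to $\mu_j$ gives
$$2^j\lambda n\,\mathbb E|Z(h_j)-Z(h_{j-1})|\le50D(h)+(72+2j)d+\log(2^{j+2}N_B/\delta).$$
By continuity, $Z(h_j)\to Z(h)$. Divide by $2^j\lambda n$ and sum over $j\ge0$. ∎

### C.1 Proof of Proposition 2

Apply Lemma C.1 with $g_A=h_0$ and $\lambda=\min\{1/(4v\bar t),c_\ell/(200v^2)\}$. For $h\in\mathcal H_j$,
$$R(\widehat g_j)-R(h)\le Z(\widehat g_j)-Z(h)\le\tfrac12\{R(\widehat g_j)-R(h_0)\}+\tfrac12\{R(h)-R(h_0)\}+C\zeta_n.$$
Rearranging and minimizing over $h$ gives the upper bound. The lower bound holds because $\widehat g_j\in\mathcal H_j$. ∎

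### C.2 Proof of Proposition 3

*Part (i).* Assumption 2 holds with $L_\ell=4\bar t$ and $\sigma_\ell=2\sigma$, so take $v=6\bar t$. Let $\widehat A$ be the selected collection and $r=R(\widehat g_{\rm task})-V_{\rm task}$. By convexity of $\mathcal H_{\widehat A}$,
$$\|\widehat g_{\rm task}-m_{\widehat A}\|_2^2\le R(\widehat g_{\rm task})-R(m_{\widehat A})\le r.$$
Apply Lemma C.1 at level $\delta/2$ with $g_A=m_A$ and $\lambda=1/(200v^2)$. For every optimal collection $A^\circ$,
$$r\le Z(\widehat g_{\rm task})-Z(m_{A^\circ})\le r/2+C\bar t^{\,2}\zeta_n+Z(m_{\widehat A})-Z(m_{A^\circ}).$$
If $\widehat A$ is optimal, the choice $A^\circ=\widehat A$ proves the claim.

Otherwise take $A^\circ=A^\dagger$. For $f=m_A-m_{A^\dagger}$ we have $\Delta=f\,(m_A+m_{A^\dagger}-2h_0)$. The Cauchy–Schwarz inequality then gives $\|\Delta\|_2^2+\sigma_\ell^2\|f\|_2^2\le4\upsilon_A^2\sigma_{\rm sel}^2$. By (C.1) and Chernoff's method, with probability at least $1-\delta/2$,
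$$Z(m_A)-Z(m_{A^\dagger})\le C(\upsilon_A\sigma_{\rm sel}\sqrt x+\bar t^{\,2}x)\qquad\text{for all }A\in\mathcal A_B.$$
Hence $r\le C(\upsilon_{\widehat A}\sigma_{\rm sel}\sqrt x+\bar t^{\,2}\zeta_n)$. The bounds $\upsilon_{\widehat A}\le\rho_B$ and $\upsilon_{\widehat A}^2\le\kappa_Br$ give the two terms of the minimum.

*Part (ii).* Given the training sample, let $\pi_j$ be the probability that model $j$ is queried, and put $\pi(A)=\sum_{j\in A}\pi_j$. The budget gives $\pi([K])\le k$. Conditionally on the queries and their answers, the unqueried signs remain independent and uniform. Under hypothesis $A$, therefore,
$$R(\widehat g)\ge\sigma^2+\sum_j\beta_j^2(1-\pi_j)\ge\sigma^2+(K-k)\tau^2+2\tau a_{\rm sig}\{k-\pi(A)\}.$$
Since $m_{A'}=\beta_{A'}^\top\mathbf F_{A'}$ for each affordable $A'$, we have $V_{\rm task}=\sigma^2+(K-k)\tau^2$ and $\rho_B^2\le8k\tau^2$.

Distinct members of $\mathcal P$ satisfy $\pi(A)+\pi(A')\le k+|A\cap A'|\le7k/4$. At most one member thus has $\pi(A)>7k/8$. Let $Q$ be the joint law of a uniform $A\in\mathcal P$ and its sample. Under $Q_0$, draw the sample independently of $A$ with $\beta=\tau\mathbf 1_{[K]}$. Then ${\rm KL}(Q\,\|\,Q_0)=\frac18\log N$, and (A.1) with $\Phi=\mathbf 1\{\pi(A)>7k/8\}\log N$ gives
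$$Q\{\pi(A)>7k/8\}\le\frac18+\frac{\log(2-1/N)}{\log N}\le\frac45.$$
The average regret is therefore at least $\tau a_{\rm sig}k/20\ge c\rho_B\sigma\sqrt{\log N/n}$.

If $\mathcal P$ is maximal, every set of size $k$ is obtained from a subset of a member by adding fewer than $k/4$ elements. Recall that $\sum_{i\le y}\binom Ki\le(eK/y)^y$ for $0<y\le K$. It follows that $(K/k)^k\le N2^k(4eK/k)^{k/4}$. As $K/k\ge32$, we conclude that $N\ge(eK/k)^{k/4}\ge N_B^{1/4}$. ∎

## References

Abramovich, F. and Grinshtein, V. (2013). Model selection in regression under structural constraints. *Electronic Journal of Statistics* 7. arXiv:1206.3422.

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* 48.

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8.

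Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics* 158. arXiv:math/0302177.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Chen, X., Guntuboyina, A. and Zhang, Y. (2016). On Bayes risk lower bounds. *Journal of Machine Learning Research* 17. arXiv:1410.0503.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13.

Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17.

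Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.

Rigollet, P. and Hütter, J.-C. (2023). *High-Dimensional Statistics*. arXiv:2310.19244.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory* 66. arXiv:1511.05219.

Saad, E. M. and Blanchard, G. (2021). Fast rates for prediction with limited expert advice. arXiv:2110.14485.

Talagrand, M. (1994). The supremum of some canonical processes. *American Journal of Mathematics* 116.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12. arXiv:1004.4389.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, G., Lou, M. and Pananjady, A. (2023). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.

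Xu, Z., Xu, X. and Zhou, D. (2026). Prediction with foundation models under deployment budgets. arXiv:2611.12466.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory* 52.
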